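# A full-Newton step feasible interior-point algorithm with batched random right-hand sides for monotone horizontal linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Achache and Tabchouche solve a monotone horizontal linear complementarity problem from a well-centered, strictly feasible point in $O(\sqrt n\log\frac n\epsilon)$ full-Newton steps. Under the same assumptions, and for any $1\le p\le n$, we obtain an expected iteration bound of $O\big(\sqrt{n\log n/p}\,\log\frac n\epsilon\big)$. An iteration still uses one Newton matrix and no line search. It solves the transposed system for a batch of $p$ random right-hand sides, spends $O(np)$ further operations, and computes one full-Newton step. We also show that batching alone gives no such gain. For large $n$, $p\le n^{1/12}$ and $\log2\le\log\frac n\epsilon\le n^{1/100}$, every deterministic method that accesses the matrices only through such batches needs $\Omega(\sqrt n\log\frac n\epsilon)$ of them. The saving is in iterations, not in the total number of right-hand sides.

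**Keywords** Horizontal linear complementarity problems · Interior-point methods · Full-Newton step · Randomized algorithms · Iteration complexity

## 1 Introduction

Let $M,N\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, with $n\ge2$. The horizontal linear complementarity problem (HLCP) asks for vectors $x,y$ with

$$x\ge0,\quad y\ge0,\quad Ny-Mx=q,\quad x^Ty=0. \tag{1}$$

A pair is an $\epsilon$-solution if it satisfies the first three conditions and $x^Ty\le\epsilon$. The monotone HLCP contains linear optimization (LO) and convex quadratic optimization.

For monotone complementarity problems, the factor $\sqrt n$ in the iteration bound of interior-point methods goes back to Kojima et al. [11]. Achache and Tabchouche [1] proved the bound $O(\sqrt n\log\frac n\epsilon)$ for HLCP using full-Newton steps only. Smaller bounds are known under additional structure. Up to logarithms, Lee and Sidford [12] obtained the square root of the rank for LO, and Vladu [18] obtained $n^{1/3}$ for symmetric M-matrices. Recently, Ma et al. [13] improved the dependence on $\kappa$ for $P_*(\kappa)$ problems, but their factor is again $\sqrt n$ in the monotone case. Mut and Terlaky [15] showed that the exponent $1/2$ is tight for a variant of the Mizuno–Todd–Ye algorithm.

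Other work extracts more from each matrix factorization. Karmarkar [10] and Cohen et al. [3] make iterations cheaper without making them fewer. Mehrotra [14] and Gondzio [7] correct the direction by further solves, each depending on the previous one. The closest work we know is the preprint [19] on solving LO in matrix multiplication time. It reduces the barrier parameter by a constant factor and recenters by an inner iterative method.

Our aim is to reduce the number of iterations when an iteration may contain only two successive rounds of linear solves. We solve for $p$ random right-hand sides at once and use the answers to choose the target of the full-Newton step. This permits a neighborhood of radius of order $\sqrt{p/\log n}$ and gives the expected iteration bound

$$O\Big(\sqrt{\frac{n\log n}{p}}\,\log\frac n\epsilon\Big)$$

under the assumptions of [1] (Theorem 1 and Corollary 1). For $p=\lceil n^\gamma\rceil$ with any fixed $0<\gamma\le1$, the exponent of $n$ is below $1/2$. For dense data an iteration costs $O(n^3)$ operations, as in [1].

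Theorem 2 shows that the gain does not come from the additional right-hand sides alone. For $p\le n^{1/12}$, in the accuracy range stated in the abstract, deterministic methods restricted to the same batches cannot improve the order of the bound in [1].

We claim no improvement for $p=1$, and none over [19] in arithmetic cost.

The step modifies the direction of Darvay [4]. Its target is computed by exponential weights [6] with sampled payoffs, as in [8,16], and the analysis is an approachability argument in the sense of Blackwell [2]. The lower bound uses a resisting oracle in the sense of [17].

Section 2 describes the algorithm and Sect. 3 analyzes it. Section 4 compares it with deterministic methods, and Sect. 5 concludes.

Products, quotients, absolute values and scalar functions of vectors are taken coordinate-wise. We write $e$ for the all-ones vector, $X=\mathrm{Diag}(x)$, $Y=\mathrm{Diag}(y)$ and $a_+=\max(a,0)$ for a real number $a$. The Euclidean norm is $\|\cdot\|$, and $\operatorname{av}$ denotes the average over $t=1,\dots,p$.

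## 2 A randomized full-Newton step algorithm for HLCP

### 2.1 Neighborhood of the central path

A pair is strictly feasible if $Ny-Mx=q$ and $x,y>0$. For such a pair and $\mu>0$, put $v=\sqrt{xy/\mu}$. The central path is given by $v=e$. Fix a radius $\tau$ with $2\le\tau\le2\sqrt n$, and let

$$\mathcal N(\mu)=\{(x,y)\text{ strictly feasible}:\ \|e-v\|\le\tau,\ \ v\ge0.55e\}.$$

We make two assumptions.

- (Monotonicity.) $Nu=Mu'$ implies $u^Tu'\ge0$.
- (Starting point.) A pair $(x^0,y^0)\in\mathcal N(\mu_0)$ is given.

The starting condition of [1], namely $\|v^{-1}-v\|\le4/\sqrt{10}$, implies ours. Indeed, $|1-v_j|\le|v_j^{-1}-v_j|$ and $1/0.55-0.55>4/\sqrt{10}$.

### 2.2 Search directions

For $a\in\mathbb R^n$, consider the Newton system

$$H\begin{pmatrix}\Delta x\\ \Delta y\end{pmatrix}=\begin{pmatrix}0\\2\mu va\end{pmatrix},\qquad H=\begin{pmatrix}-M&N\\Y&X\end{pmatrix}. \tag{2}$$

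A vector in the kernel of $H$ satisfies $\Delta x^T\Delta y\ge0$ and $\Delta y=-(y/x)\Delta x$. Hence $H$ is nonsingular.

The scaled directions $d_x=v\Delta x/x$ and $d_y=v\Delta y/y$ satisfy $d_x+d_y=2a$ and $d_x^Td_y\ge0$. Since they depend linearly on $a$, there is a matrix $Q$ with

$$d_x=a+Qa,\qquad d_y=a-Qa,\qquad\|Qa\|\le\|a\|. \tag{3}$$

We never form $Q$. A product with $Q^T$ takes one transposed solve:

$$H^T\begin{pmatrix}\lambda\\u\end{pmatrix}=\begin{pmatrix}vr/x\\0\end{pmatrix}\quad\Longrightarrow\quad Q^Tr=2\mu vu-r. \tag{4}$$

To see this, take the inner product of the system in (4) with the solution of (2). This gives $r^Td_x=u^T(2\mu va)$ for every $a$.

Put $c=e-v$ and take $a=c+b$, where $b\ge0$ is to be chosen. With $z=Q(c+b)$, the full-Newton step $x_+=x+\Delta x$, $y_+=y+\Delta y$ satisfies

$$x_+=\frac xv(e+b+z),\qquad y_+=\frac yv(e+b-z),\qquad v_+^2:=\frac{x_+y_+}{\mu}=(e+b)^2-z^2. \tag{5}$$

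The choice $b=0$ is Darvay's direction. It can be infeasible when $\|c\|>1$, because $z$ may have large entries. We need $b$ to be large at those entries, although $z$ itself depends on $b$.

### 2.3 The algorithm

The parameters are

$$\theta=\frac{\tau}{30\sqrt n},\quad h=\frac45,\quad B=18\tau^2,\quad\eta=\frac1{3600\tau^2},\quad p=\big\lceil3600^2\tau^2\log(2n+1)\big\rceil. \tag{6}$$

For $G\in\mathbb R^n$ and $t\ge1$, define

$$F_h(G,t)=\frac{2\sinh(\eta G)}{\exp(\eta h(t-1))+2\sum_j\cosh(\eta G_j)}.$$

> **Input:** $\tau$, an accuracy $\epsilon>0$, and $(x^0,y^0)\in\mathcal N(\mu_0)$.
>
> Set $(x,y,\mu):=(x^0,y^0,\mu_0)$.
>
> **While** $x^Ty>\epsilon$ **do**
>
> 1. Draw $r_1,\dots,r_p$ independently and uniformly from $\{-1,1\}^n$. Compute all $s_t:=Q^Tr_t$ from (4).
> 2. Set $G:=0$. For $t=1,\dots,p$, set
> $$w_t:=B\,F_h(G,t),\qquad g_t:=\big(s_t^T(c+|w_t|)-r_t^Tw_t\big)r_t,\qquad G:=G+g_t.$$
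> 3. Set $b:=\operatorname{av}|w_t|$ and solve (2) with $a=c+b$.
> 4. Set $\mu_+:=\mu/(1+\theta)^2$. If $(x_+,y_+)\in\mathcal N(\mu_+)$, accept the step: $(x,y,\mu):=(x_+,y_+,\mu_+)$.
>
> **end while**

**Fig. 1** Algorithm 2.3

All right-hand sides in step 1 are known before any of them is solved. An iteration needs one factorization of $H$, $p+1$ solves with its factors, and $O(np)$ other operations, counting exponentials and square roots as operations.

## 3 Complexity analysis

We show that each step is accepted with probability at least $1/2$. Fix an iterate in $\mathcal N(\mu)$, so that $\|c\|\le\tau$ and $c\le0.45e$. Define

$$z_t=Q(c+|w_t|),\qquad\rho_t=z_t-w_t,\qquad\bar\rho=\operatorname{av}\rho_t,$$

$$m=\operatorname{av}\|w_t\|_1=e^Tb,\qquad P=\operatorname{av}\|\rho_t\|^2,\qquad A=\operatorname{av}(w_t^T\rho_t)-hm.$$

Then $g_t=(r_t^T\rho_t)r_t$, and $\rho_t$ depends only on $r_1,\dots,r_{t-1}$. Conditionally on these vectors,

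$$\mathbb E\,g_t=\rho_t,\qquad\mathbb E\|g_t\|_\infty^2=\|\rho_t\|^2. \tag{7}$$

### 3.1 Feasibility and proximity of the full-Newton step

The vectors $w_t$ may have norm of order $\tau^2$. By (7), however, the sampling error depends only on the residuals $\rho_t$, which monotonicity allows us to control.

**Lemma 1** *We have $2A+P+0.7m\le\tau^2$.*

*Proof* By (3),

$$\|w_t+\rho_t\|^2\le\|c+|w_t|\|^2\le\tau^2+0.9\|w_t\|_1+\|w_t\|^2.$$

Cancel $\|w_t\|^2$, average over $t$, and use $2h=1.6$. □

The next lemma is the standard estimate for exponential weights.

**Lemma 2** *Let $h\ge0$ and $g_1,\dots,g_p\in\mathbb R^n$ be arbitrary, and put $u_t=F_h(\sum_{s<t}g_s,t)$. Then $\|u_t\|_1\le1$ and*

$$(\|\operatorname{av}g_t\|_\infty-h)_+\le\operatorname{av}\big(u_t^Tg_t-h\|u_t\|_1\big)+\frac{\log(2n+1)}{\eta p}+\frac\eta2\operatorname{av}(\|g_t\|_\infty+h)^2.$$

*Proof* Consider $2n+1$ actions whose payoffs at time $t$ are $0$ and $\pm(g_t)_j-h$. Give each action the weight $\exp(\eta\cdot\text{total payoff before }t)$, and let $Z_t$ be the sum of the weights.

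After normalization, the last $2n$ actions have total mass at least $\|u_t\|_1$. Thus $\|u_t\|_1\le1$, and the mean payoff is at most $u_t^Tg_t-h\|u_t\|_1$.

Hoeffding's lemma [9] states that $\log\mathbb E\exp(\eta\xi)\le\eta\mathbb E\xi+\eta^2a^2/2$ whenever $|\xi|\le a$. Therefore

$$\log(Z_{t+1}/Z_t)\le\eta(u_t^Tg_t-h\|u_t\|_1)+\tfrac12\eta^2(\|g_t\|_\infty+h)^2.$$

Sum over $t$, and use $Z_1=2n+1$ and $\log Z_{p+1}\ge\eta p(\|\operatorname{av}g_t\|_\infty-h)_+$. □

**Lemma 3** *With probability at least $1/2$,*

$$A\ge-\tau^2/14\qquad\text{and}\qquad\|\bar\rho\|_\infty\le5/6. \tag{8}$$

*Proof* By (6), $\log(2n+1)/(\eta p)\le\eta\tau^2$ and $1/p\le\eta^2\tau^2$. Put $u_t=w_t/B$ and

$$\mathcal E=B\Big(\eta\tau^2+\eta\operatorname{av}(\|g_t\|_\infty^2+1)+\big|\operatorname{av}u_t^T(g_t-\rho_t)\big|+\|\operatorname{av}(g_t-\rho_t)\|_\infty\Big).$$

Lemma 2 gives

$$0\le B(\|\bar\rho\|_\infty-h)_+\le A+\mathcal E. \tag{9}$$

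Let $\bar P=\mathbb EP$. We bound the expectations of the three random terms in the parentheses.

By (7), the first has expectation $\eta(\bar P+1)$.

The second is the modulus of an average of martingale differences with second moments at most $\mathbb E\|\rho_t\|^2$. Its expectation is at most $\sqrt{\bar P/p}\le\eta(\tau^2+\bar P)/2$.

For the third we use an auxiliary sequence, as in [16]. Apply Lemma 2 with $h=0$ to the vectors $g_t-\rho_t$. The linear terms have mean zero, and $\mathbb E\|g_t-\rho_t\|_\infty^2\le4\mathbb E\|\rho_t\|^2$. So the expectation is at most $\eta\tau^2+2\eta\bar P$.

Lemma 1 and (9) give $P\le\tau^2+2\mathcal E$. Since $\eta B=1/200$ and $1\le\tau^2/4$, we obtain

$$\mathbb E\mathcal E\le\frac{2.75\tau^2+3.5\bar P}{200}\le\frac{6.25\tau^2+7\,\mathbb E\mathcal E}{200}.$$

The probability space is finite, so this implies $\mathbb E\mathcal E\le\tau^2/28$. By Markov's inequality, $\mathcal E\le\tau^2/14$ with probability at least $1/2$.

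On this event, (9) gives the bound on $A$. Lemma 1 gives $A\le\tau^2/2$, so (9) also yields $\|\bar\rho\|_\infty\le\frac45+\frac{4}{7\cdot18}<\frac56$. □

**Lemma 4** *If (8) holds, then $(x_+,y_+)$ is strictly feasible and $v_+\ge\sqrt{e-\bar\rho^2}\ge0.55e$.*

*Proof* By linearity, $z=\operatorname{av}w_t+\bar\rho$. Hence $|z|\le b+|\bar\rho|<b+e$, and (5) gives $x_+,y_+>0$. The linear equations are preserved by (2). Finally,

$$v_+^2\ge(e-|\bar\rho|)(e+2b+|\bar\rho|)\ge e-\bar\rho^2\ge\tfrac{11}{36}e>0.55^2e.\qquad□$$

**Lemma 5** *If (8) holds, then $\|e-v_+\|\le0.9\tau$.*

*Proof* We have $z=\operatorname{av}z_t$ and $z_t-z=Q(|w_t|-b)$. Comparing variances by means of (3) gives

$$\operatorname{av}\|z_t\|^2-\|z\|^2\le\operatorname{av}\|w_t\|^2-\|b\|^2.$$

Since $z_t=w_t+\rho_t$, this says that $\|b\|^2-\|z\|^2\le-2A-2hm-P$. By (5),

$$\|v_+\|^2-n=2m+\|b\|^2-\|z\|^2\le0.4m-2A-P.$$

By Lemma 4,

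$$2e^T(e-v_+)\le\sum_j\frac{2\bar\rho_j^2}{1+\sqrt{1-\bar\rho_j^2}}\le1.3\|\bar\rho\|^2\le1.3P.$$

The two left-hand sides add up to $\|e-v_+\|^2$. Using Lemma 1 and (8),

$$\|e-v_+\|^2\le\tfrac47(P+0.7m)-2A\le\tfrac47\tau^2-\tfrac{22}7A\le\tfrac{39}{49}\tau^2<0.81\tau^2.\qquad□$$

### 3.2 Reduction of the barrier parameter

**Lemma 6** *If (8) holds, then the step is accepted.*

*Proof* The scaled vector of $(x_+,y_+)$ with respect to $\mu_+$ is $(1+\theta)v_+$. By Lemma 4 it is at least $0.55e$. By Lemma 5 and $\tau\le2\sqrt n$,

$$\|e-(1+\theta)v_+\|\le0.9(1+\theta)\tau+\theta\sqrt n\le0.9\tau+3\theta\sqrt n=\tau.\qquad□$$

### 3.3 Iteration bound

**Theorem 1** *Let the HLCP be monotone, $2\le\tau\le2\sqrt n$, $(x^0,y^0)\in\mathcal N(\mu_0)$ and $0<\epsilon\le n\mu_0$. Put*

$$K=\Big\lceil\frac{16\sqrt n}{\tau}\log\frac{9n\mu_0}{\epsilon}\Big\rceil.$$

*Algorithm 2.3, which uses $p=O(\tau^2\log n)$ random right-hand sides per iteration, returns a strictly feasible $\epsilon$-solution after at most $2K$ iterations in expectation. For every integer $k\ge4K$, it needs more than $k$ iterations with probability at most $\exp(-k/8)$.*

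*Proof* Step 4 keeps the iterate in $\mathcal N(\mu)$. Hence $x^Ty\le\mu(\sqrt n+\tau)^2\le9n\mu$ throughout. Since $\theta\le1/15$, an accepted step decreases $\log\mu$ by

$$2\log(1+\theta)\ge\frac{2\theta}{1+\theta}\ge\frac{\tau}{16\sqrt n}.$$

So $K$ accepted steps suffice. By Lemmas 3 and 6, each step is accepted with conditional probability at least $1/2$. This gives the bound on the expectation.

The probability of more than $k$ iterations is at most the probability of fewer than $k/4$ heads in $k$ fair coin tosses. By Hoeffding's inequality this is at most $\exp(-k/8)$. □

**Corollary 1** *Assume monotonicity and the starting condition of [1], with $\mu_0=1/2$ and $0<\epsilon\le n/2$. For every integer $1\le p\le n$, an $\epsilon$-solution can be found in*

$$O\Big(\sqrt{\frac{n\log n}{p}}\,\log\frac n\epsilon\Big)$$

*expected iterations. Each uses one Newton matrix, at most $p+1$ right-hand sides in at most two rounds, and $O(np)$ other operations.*

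*Proof* Put $\tau=\frac1{3600}\sqrt{p/\log(2n+1)}$. If $\tau\ge2$, apply Theorem 1. Otherwise $p=O(\log n)$, and the algorithm of [1] has the stated bound. □

## 4 Comparison with deterministic methods

In a *batch*, a method chooses positive diagonal matrices $X,Y$, one of the two matrices $H,H^T$, and at most $p$ right-hand sides in $\mathbb R^{2n}$. It receives the exact solutions. The method knows $q$ and the starting point, and it has no other access to $M,N$. Its memory and other computations are unrestricted, and it need not follow the central path. Algorithm 2.3 uses two batches per iteration.

Fix a deterministic method that uses $T\le n^{0.51}$ batches, with $p\le n^{1/12}$. We construct an instance on which it makes little progress. Throughout this section $n$ is sufficiently large, all implied constants are absolute, and the auxiliary notation is independent of Sect. 3.

### 4.1 The instances

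For $z=(x,y)$ and $z'=(x',y')$, put $[z,z']=x^Ty'+x'^Ty$. Orthogonal complements refer to this form. A subspace is *null* if the form vanishes on it. We write $\mathbf 1$ for the all-ones vector of the space at hand, so $[\mathbf 1,z]$ is the sum of the entries of $z$.

On an $n$-dimensional null subspace $\mathcal L\subset\mathbb R^{2n}$ we have $\|x-y\|=\|x+y\|$. Hence $\mathcal L$ is given by $x-y=U(x+y)$ for an orthogonal matrix $U$. We associate with it the monotone HLCP

$$M=I-U,\qquad N=I+U,\qquad q=2Ue.$$

Its linear equations define $\mathbf 1+\mathcal L$, and $x^0=y^0=e$ is exactly centered with $\mu_0=1$. The vector $q$ can be read from a batch with $X=Y=I$ and right-hand side $(0,2e)$. We count this as the first of the $T$ batches.

**Lemma 7** *Each batch determines an $n$-dimensional subspace $\mathcal W$ on which the form is definite, and a subspace $\mathcal V\supset\mathcal W$ of dimension $n+p$, with the following property. If $\mathcal K$ is null and $\dim(\mathcal K\cap\mathcal V)=p$, then all instances with $\mathcal L\supset\mathcal K$ give the same answers.*

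*Proof* The solution for $H$ and a right-hand side $(g,g')$ is $(-g/2,g/2)+\ell$. Here $\ell\in\mathcal L$ lies in a known coset of $\mathcal W=\{(Xu,-Yu):u\in\mathbb R^n\}$.

If $H^T(\lambda,u)=(g,g')$, then $\ell=(N^T\lambda,-M^T\lambda)$ belongs to $\mathcal L$, and $\ell+(Xu,Yu)=(g',g)$. So $\ell$ lies in a known coset of $\mathcal W=\{(Xu,Yu):u\in\mathbb R^n\}$. It determines $u$, and the difference of its two halves is $2\lambda$.

Choose $\mathcal V$ to contain $\mathcal W$ and these cosets. Since $\mathcal L\oplus\mathcal W=\mathbb R^{2n}$, each coset meets $\mathcal L$ exactly once, and $\dim(\mathcal L\cap\mathcal V)=p$. Thus $\mathcal L\cap\mathcal V=\mathcal K\cap\mathcal V$. □

### 4.2 Answering the batches

We spend $p$ steps on each batch, so there are $R=pT\le n^{0.6}$ steps, numbered from $0$. The first $p-1$ steps of a batch are *short* and have $\alpha_t=C_0/(p\sqrt n)$. The last is *long* and has $\alpha_t=C_0/\sqrt n$. The constant $C_0\ge1$ is fixed in Lemma 8. Put

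$$k_t=n-4t,\qquad\beta_0=1,\qquad\beta_{t+1}=(1-4\alpha_t)\beta_t,\qquad\nu=n^{-1/10}.$$

Before step $t$ there is a set $\mathcal I_t$ of $k_t$ *free* indices. At every other index $j$, one of the coordinates $x_j,y_j$ is *basic* and the other is *nonbasic*. Let $E_t$ be the space of vectors supported on the coordinates with free indices. We maintain:

- a null subspace $\mathcal K_t$ of dimension $4t$;
- a linear map $\iota_t:E_t\to\mathcal K_t^\perp$ such that $\iota_tz-z$ is supported on basic coordinates;
- a point $f_t\in\mathbf 1+\mathcal K_t$ whose free entries equal $\beta_t$ and whose nonbasic entries vanish;
- $t$ *test vectors* in $E_t$, each with entry sum zero and norm $O(1)$.

Initially $\mathcal K_0=\{0\}$, $\iota_0$ is the identity and $f_0=\mathbf 1$. The map $\iota_t$ preserves the form, which is nondegenerate on $E_t$. Counting dimensions gives $\mathcal K_t^\perp=\mathcal K_t\oplus\iota_tE_t$.

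**Reducing the batch.** Let $\mathcal W',\mathcal V'\subset E_t$ be the preimages of $\mathcal W+\mathcal K_t$ and $\mathcal V+\mathcal K_t$ under $\iota_t$. Equivalently, they are the images of $\mathcal W\cap\mathcal K_t^\perp$ and $\mathcal V\cap\mathcal K_t^\perp$ in $\mathcal K_t^\perp/\mathcal K_t\cong E_t$. Thus $\mathcal W'$ is definite, of some sign $\sigma$, and has dimension $k_t$. Moreover,

$$\dim\mathcal V'\ge k_t+m,\qquad\text{where }m=p-\dim(\mathcal K_t\cap\mathcal V).$$

If $m\le1$ in a short step, or $m=0$ in a long step, call the step *idle* and replace $\mathcal V'$ by $E_t$.

Write the elements of $E_t$ as $z=(w+a,\sigma(w-a))$. Then $\sigma[z,z]=2(\|w\|^2-\|a\|^2)$. For every $w$ there is a unique $\zeta(w)\in\mathcal W'$ with that $w$-part, and $\|\zeta(w)\|\le2\|w\|$.

Let $\mathcal Z=\{z\in E_t:[\mathbf 1,z]=0\}$ in a short step, and $\mathcal Z=E_t$ in a long step. By the dimension bound, we can choose $\zeta_0\in\mathcal V'\cap\mathcal Z$ with $w=0$ and $\|a\|=1$.

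Let $\Pi$ be the Euclidean projector onto $\{w:\zeta(w)\in\mathcal Z\}$, a subspace of codimension at most one. For $j\in\mathcal I_t$, let $\zeta_j$ be the image under $\zeta$ of column $j$ of $\Pi$. One of the two entries of $\zeta_j$ at index $j$ has modulus at least $\Pi_{jj}$. Fix such a coordinate and call it *dominant*.

**Choosing four indices.** A tuple $(j_1,\dots,j_4)$ of distinct free indices is *admissible* if, for every $i$,

- $\Pi_{j_ij_i}\ge1/2$;
- the entries at index $j_i$ of $\zeta_0$, of $\zeta_{j_l}$ for $l\ne i$, and of all test vectors have modulus at most $\nu$.

A vector of norm $O(1)$ has $O(\nu^{-2})$ larger entries, and at most one index has $\Pi_{jj}<1/2$. A uniformly random tuple is therefore inadmissible with probability

$$O\big(R/(n\nu^2)\big)=O(\nu^2). \tag{10}$$

Draw an admissible tuple uniformly and remove its indices from $\mathcal I_t$. Declare the dominant coordinate nonbasic at $j_1,j_2$ and basic at $j_3,j_4$.

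Let $\mathbf e_i$ and $\mathbf e_i'$ be the unit vectors of the basic and nonbasic coordinates at $j_i$. Let $\mathbf 1'$ be the all-ones vector of $E_{t+1}$. Define

$$\omega_i(z)=[\mathbf e_i,z],\qquad\phi=\omega_1-\omega_2,\qquad\chi(z)=\sum_{i=1}^4\omega_i(z)-\frac{[\mathbf 1',z]}{2k_{t+1}\alpha_t}.$$

Thus $\omega_i(z)$ is the nonbasic entry of $z$ at $j_i$.

**Lemma 8** *Let $C_0$ be a sufficiently large absolute constant. For each admissible tuple there is a random vector $d\in\mathcal V'$ with*

$$[d,d]=0,\qquad\phi(d)=1,\qquad\chi(d)=0,\qquad\|d\|=O(1).$$

*Its mean is a combination of $\zeta_{j_1},\zeta_{j_2}$ with coefficients $O(1)$.*

*Proof* For $z\in\mathcal Z$, the last term of $\chi(z)$ has modulus at most $\|z\|/C_0$. In a long step this follows from the Cauchy–Schwarz inequality. In a short step it follows from $|[\mathbf 1',z]|\le\sqrt8\|z\|$.

Hence the matrix of $(\phi,\chi)$ on $(\zeta_{j_1},\zeta_{j_2})$ is

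$$\begin{pmatrix}a_1&-a_2\\a_1&a_2\end{pmatrix}+O(C_0^{-1}+\nu),\qquad\tfrac12\le|a_1|,|a_2|\le2,$$

and $(\phi,\chi)(\zeta_0)=O(C_0^{-1}+\nu)$. The constants here do not depend on $C_0$. For large $C_0$ the matrix has a bounded inverse, and we obtain two vectors of norm $O(1)$:

- $d^0\in\operatorname{span}(\zeta_{j_1},\zeta_{j_2})$ with $(\phi,\chi)(d^0)=(1,0)$;
- $d^1\in\zeta_0+\operatorname{span}(\zeta_{j_1},\zeta_{j_2})$ with $(\phi,\chi)(d^1)=(0,0)$, so close to $\zeta_0$ that $\sigma[d^1,d^1]\le-1$.

Since $0\ne d^0\in\mathcal W'$, we have $\sigma[d^0,d^0]>0$. So the quadratic $\gamma\mapsto[d^0+\gamma d^1,d^0+\gamma d^1]$ has two roots of opposite signs, both $O(1)$. Choose between them at random so that $\mathbb E\gamma=0$, and put $d=d^0+\gamma d^1$. □

**Updating the state.** Let $\mathcal P$ be the Euclidean projector onto the vectors of $E_{t+1}$ with entry sum zero. Put

$$u_t=\mathcal Pd,\qquad(\varsigma_1,\dots,\varsigma_4)=(1,-1,0,0),\qquad A_i=\alpha_t\mathbf 1'+\varsigma_iu_t.$$

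Write $\omega_i=\omega_i(d)$. As $\phi(d)=1$ and $\chi(d)=0$, the restriction of $d$ to $\mathcal I_{t+1}$ is $\sum_i\omega_iA_i$.

Let $\Gamma_{il}=[A_i,A_l]$. Let $\pi$ be the vector of the four new basic entries of $d$, and put $\pi'=\pi+\Gamma\omega/2$. Then $\omega^T\pi'=[d,d]/2=0$. Hence the matrix

$$C=-\frac\Gamma2+\frac{\pi'\omega^T-\omega\pi'^T}{\|\omega\|^2}$$

satisfies $C+C^T=-\Gamma$ and $C\omega=\pi$. Its entries are $O(1)$, because $\|A_i\|=O(1)$ and $\|\omega\|^2\ge1/2$. It follows that the four vectors

$$\ell_i=\mathbf e_i'+A_i+\sum_lC_{li}\mathbf e_l$$

are independent and span a null subspace, which contains $d=\sum_i\omega_i\ell_i$. Set

$$\mathcal K_{t+1}=\mathcal K_t+\iota_t\operatorname{span}(\ell_1,\dots,\ell_4),$$

$$\iota_{t+1}z=\iota_t\Big(z-\sum_i[A_i,z]\mathbf e_i\Big),\qquad f_{t+1}=f_t-\beta_t\iota_t\sum_i\ell_i.$$

The vector $z-\sum_i[A_i,z]\mathbf e_i$ is orthogonal to each $\ell_l$, and $\sum_iA_i=4\alpha_t\mathbf 1'$. So the first three invariants are preserved. The new basic entries $\xi_l=\beta_t(1-\sum_iC_{li})$ of $f_{t+1}$ satisfy

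$$\xi_l=O(\beta_t),\qquad\sum_l\xi_l=\beta_t(4+16\alpha_t^2k_{t+1}). \tag{11}$$

Replace each test vector $u$ by

$$u^+=\mathcal Pu-[u,\mathbf e_1-\mathbf e_2]\,u_t, \tag{12}$$

and add $u_t$ as a new test vector. Abandon the construction if the squared norm of a test vector ever exceeds its initial value by more than one. This enforces the fourth invariant.

In a step that is not idle, $\iota_td$ lies in $\mathcal V+\mathcal K_t$ and in $\mathcal K_{t+1}$, but not in $\mathcal K_t$. Hence $m$ decreases. After the $p$ steps of a batch we have $m=0$, and Lemma 7 determines its answers.

### 4.3 The lower bound

Put $\bar z=f_R-\beta_R\iota_R\mathbf 1$. This vector is supported on basic coordinates.

**Lemma 9** *With positive probability the construction is not abandoned and $\bar z\ge0$.*

*Proof* We first derive formulas for a completed construction. Let $z^t$ be the restriction of $\bar z$ to $\mathcal I_t$, and let $S_t$ be its entry sum. The ranges of the maps $\iota_t$ are nested, and $f_{s+1}-f_s\in\iota_sE_s$. Therefore

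$$\bar z=f_{t+1}+\iota_{t+1}(z^{t+1}-\beta_{t+1}\mathbf 1').$$

The four basic entries of $\bar z$ created in step $t$ are thus

$$\xi_i+c_t-\varsigma_i[u_t,z^{t+1}],\qquad\text{where }c_t=\alpha_t(2k_{t+1}\beta_{t+1}-S_{t+1}). \tag{13}$$

Summing them and using (11) gives

$$S_t=S_{t+1}+4c_t+\beta_t(4+16\alpha_t^2k_{t+1}),\qquad S_R=0.$$

In particular, $S_t$ and $c_t$ are numbers that do not depend on the random choices.

If $0\le S_{t+1}\le\frac32n\beta_{t+1}$, the recursion gives $0\le S_t\le n\beta_t(\frac32-4\alpha_t)+O(\beta_t)$. Since $n\alpha_t\to\infty$, backward induction yields

$$0\le S_t\le\tfrac32n\beta_t,\qquad\tfrac13n\alpha_t\beta_t\le c_t\le2n\alpha_t\beta_t. \tag{14}$$

It remains to bound $[u_t,z^{t+1}]$. Follow the test vector created in step $t$. Let $u$ be its value before a step $s>t$, and use the notation of step $s$. By (12) and (13),

$$[u,z^s]=\Lambda_s+[u^+,z^{s+1}],\qquad\Lambda_s=\sum_i[u,\mathbf e_i](\xi_i+c_s)+\frac{[\mathbf 1',u]}{2k_{s+1}}S_{s+1}.$$

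As $z^R=0$, we get $[u_t,z^{t+1}]=\sum_{s>t}\Lambda_s$. Each $\Lambda_s$ is determined by the end of step $s$.

From now on, all processes are stopped at abandonment, and expectations are conditional on the steps before $s$. Let $\varrho$ be the norm of the eight entries of $u$ at the chosen indices. Admissibility and (10) give $\varrho=O(\nu)$ and $\mathbb E\varrho^2=O(1/n)$.

*The sum of the $\Lambda_s$.* Since $u$ has entry sum zero, (11) and (14) give

$$\Lambda_s=c_s\Big[u,\sum_i\mathbf e_i\Big]+O(\beta_s\varrho).$$

For an unrestricted uniform tuple, $\sum_i\mathbf e_i$ has mean $2\mathbf 1/k_s$, so the bracket has mean zero. By (10) and the Cauchy–Schwarz inequality, its mean over admissible tuples is $O(\nu/\sqrt n)$. Using $1/(n\nu)\le\alpha_s\le C_0/\sqrt n$, we find

$$|\mathbb E\Lambda_s|=O(\sqrt n\,\nu\alpha_s\beta_s),\qquad\mathbb E\Lambda_s^2=O(\sqrt n\,\beta_t\alpha_s\beta_s),\qquad|\Lambda_s|=O(\sqrt n\,\beta_t\nu).$$

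Moreover, $\sum_{s>t}\alpha_s\beta_s\le\beta_t/4$ by telescoping.

*The norm of the test vector.* Put $\kappa=[u,\mathbf e_1-\mathbf e_2]=O(\varrho)$. By (12),

$$\|u^+\|^2-\|u\|^2\le D_s:=-2\kappa(\mathcal Pu)^Td+\kappa^2\|u_s\|^2.$$

Clearly $|D_s|=O(\nu)$ and $\mathbb ED_s^2=O(1/n)$. We have $\|\mathcal Pu-u\|=O(\varrho)$. So, by Lemma 8, the mean of $(\mathcal Pu)^Td$ for a given tuple is

$$O\big(\varrho+|u^T\zeta_{j_1}|+|u^T\zeta_{j_2}|\big).$$

Since $\sum_{j\in\mathcal I_s}(u^T\zeta_j)^2\le4\|u\|^2$, the Cauchy–Schwarz inequality gives $|\mathbb ED_s|=O(1/n)$.

*Concentration.* Each of the sequences $D_s$ and $\Lambda_s/(\sqrt n\beta_t)$ now has terms $O(\nu)$, absolute conditional means summing to $O(\nu)$, and conditional variances summing to $O(\nu^2)$.

Freedman's inequality [5] concerns a martingale starting at zero, with increments bounded by $b$ in modulus and conditional variances summing to at most $V$. It states that the modulus of the martingale ever reaches $a$ with probability at most $2\exp(-a^2/(2V+2ab))$.

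Apply it to the centered sequences with $a=\nu\log^2n$, and take a union bound over $t$. With probability $1-o(1)$, all partial sums of both sequences are $O(\nu\log^2n)$. Then the construction is not abandoned. Also, since $p\nu\le n^{-1/60}$,

$$|[u_t,z^{t+1}]|=o(\sqrt n\beta_t/p).$$

By (14), $c_t\ge\sqrt n\beta_t/(3p)$, while $\xi_i=O(\beta_t)$. Hence all entries in (13) are positive. □

**Theorem 2** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $1\le p\le n^{1/12}$ and $\log2\le\log\frac n\epsilon\le n^{1/100}$. Suppose a deterministic method in the batch model returns an $\epsilon$-solution of every monotone HLCP with feasible starting point $x^0=y^0=e$. Then it needs at least $c\sqrt n\log\frac n\epsilon$ batches on some instance.*

*Proof* Let $T=\lfloor\frac{\sqrt n}{36C_0}\log\frac n\epsilon\rfloor\le n^{0.51}$. Suppose that the method always uses at most $T$ batches, including the one that reveals $q$. We may pad it so that it uses exactly $T$.

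Fix an outcome given by Lemma 9. Consider the two $n$-dimensional null subspaces

$$\mathcal K_R+\iota_R\{(x,0)\in E_R\},\qquad\mathcal K_R+\iota_R\{(0,y)\in E_R\}.$$

They give the same answers, so the method returns the same $z=(x,y)\ge0$ for both. Their intersection is $\mathcal K_R$. Hence $z\in\mathbf 1+\mathcal K_R=f_R+\mathcal K_R$, and so $z-\bar z\in\beta_R\iota_R\mathbf 1+\mathcal K_R$. This gives

$$[z-\bar z,z-\bar z]=2k_R\beta_R^2.$$

Now $[\bar z,\bar z]=0$, $[z,\bar z]\ge0$ and $\sum_t\alpha_t\le2C_0T/\sqrt n$. Therefore

$$x^Ty\ge k_R\beta_R^2\ge\tfrac34n\exp(-18C_0T/\sqrt n)\ge\tfrac34\sqrt{n\epsilon}>\epsilon,$$

where the last inequality uses $n\ge2\epsilon$. This is a contradiction. □

For example, take $p=\lfloor n^{1/12}\rfloor$ and $\epsilon$ as in Theorem 2. Deterministic methods need $\Omega(n^{1/2}\log\frac n\epsilon)$ batches, while Algorithm 2.3 needs $O(n^{11/24}\sqrt{\log n}\,\log\frac n\epsilon)$ in expectation on every instance. The two results are consistent because the hard instance is built after the right-hand sides are seen.

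## 5 Conclusion and future work

One batch of $p\le n$ random right-hand sides per Newton matrix divides the iteration bound of [1], in expectation, by a factor of order $\sqrt{p/\log n}$. No further assumption on the monotone HLCP is needed. In the range of Theorem 2, deterministic methods with the same access gain at most a constant factor.

Several questions remain. Our bound on the total number of right-hand sides is $O(\sqrt{np\log n}\,\log\frac n\epsilon)$, which exceeds that of [1]. We do not know whether the dependence on $p$ is optimal for randomized methods, or how far the range $p\le n^{1/12}$ in Theorem 2 can be extended. Finally, the constants in (6) are far too large for practical use and we report no numerical experiments, so the behavior of the method with small batches is open.
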